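\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,bbm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bone}{\mathbbm{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Stability of Resource Consumption Networks Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether the stable communities can be characterized in a network model of natural resource consumption, and shows that no algorithm can recognize them. We construct one weighted directed network, with a fixed but very large number of agents, and a computable sequence of rational parameters for those agents. If the $j$th Turing machine does not halt, the $j$th system is globally asymptotically stable. If it halts, the equilibrium is unstable, and arbitrarily small disturbances can start oscillations of the resource that never die out. Global stability, local stability, and two infinite-horizon forms of sustainability are therefore undecidable, and no class of checkable certificates covers all stable networks. The equilibria in the construction are non-hyperbolic. As a by-product, Lyapunov stability is undecidable in a fixed dimension for vector fields whose only nonlinear monomial is a single product of two variables.
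\end{abstract}

\section{Introduction}\label{sec:intro}

Whether a community can live on a shared resource depends on how its members influence one another~\cite{ostrom}. A basic goal in the study of social-ecological systems is to tell, from a description of the community, whether the resource will settle at a level that can be maintained. The model of Manzoor, Rovenskaya, and Muhammad~\cite{manzoor16} makes this question precise. One resource grows logistically, and each agent adjusts her harvesting effort in linear response to the stock and to the efforts of her neighbors.

Stability of this model was first studied for two agents~\cite{manzoor18}. Ruf, Hale, Manzoor, and Muhammad~\cite{ruf} proved global stability for leaderless networks, in which total effort obeys a closed equation. Hale, Ruf, Manzoor, and Muhammad~\cite{hale} proved it under a different balance condition on the agents' influence, and proposed a definition of sustainability. Their conditions are sufficient ones, and they point to the complete characterization of sustainable communities as an open problem. For this model such a characterization looks within reach, since all equations but one are linear.

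We show that no effective characterization exists, either of stability or of sustainability over unbounded horizons. This remains so when the number of agents, the weights of all social ties, and the scarcity thresholds are fixed, and only the agents' rational sensitivities and ecological weights are given as input. The number of agents is very large, and the equilibria have purely imaginary eigenvalues.

The closest results concern general classes of systems. Stability is undecidable for discrete-time saturated linear systems~\cite{blondel}. Arnold~\cite{arnold} asked whether it is decidable for polynomial vector fields. Korda~\cite{korda} recently showed that Lyapunov stability of homogeneous fields and global asymptotic stability of non-homogeneous fields are undecidable. Shevchenko, Liu, and Liu~\cite{sll} then proved that global asymptotic stability is undecidable for homogeneous cubic fields. These constructions are free to design the nonlinear terms. In the resource model the only nonlinear term is the product of the stock and its per capita growth rate, and the linear terms must come from a consensus process with positive gains. Our result therefore also sharpens the negative answer to Arnold's question: one quadratic monomial suffices.

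The main step is a realization theorem. Any sufficiently small homogeneous polynomial field of degree at least two that preserves the coordinate hyperplanes is the leading part of the amplitude equations of some network, and these equations govern the long-run behavior of \emph{every} trajectory of that network. Local realization theorems are known for delay equations whose nonlinear terms may be chosen~\cite{faria,choi}. We work with the fixed logistic nonlinearity by perturbing a product of Poisson kernels, for which both the function and its logarithm have explicit Fourier series. The global control comes from passivity, with an energy function of the type used in~\cite{hale}, and from the positivity of the stock.

We proceed as follows. Section~\ref{sec:model} recalls the model, and Section~\ref{sec:main} states the main theorem and its consequences. Section~\ref{sec:real} proves the realization theorem, with one computation left to the Appendix. Section~\ref{sec:dio} encodes a Diophantine equation in the amplitude equations and completes the proof. Section~\ref{sec:disc} discusses the scope of the result, and Section~\ref{sec:conc} concludes.

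\section{Background and Network Model}\label{sec:model}

We use the non-dimensional model of~\cite{manzoor16,hale}. The stock relative to its carrying capacity is $x>0$, and the effort of agent $i\in\{1,\dots,n\}$ is $y_i\in\R$. They evolve by
\begin{equation}\label{eq:model}
\dot x=(1-x)x-x\sum_{i=1}^n y_i,\qquad
\dot y_i=b_i\Big(\alpha_i(x-\rho_i)-\nu_i\sum_{l=1}^n\omega_{il}(y_i-y_l)\Big).
\end{equation}
Here $b_i>0$ is the sensitivity of agent $i$, and $\rho_i>0$ is her scarcity threshold. Her ecological and social weights $\alpha_i,\nu_i\in(0,1)$ sum to one. The tie strengths $\omega_{il}\geq0$ satisfy $\omega_{ii}=0$ and $\sum_l\omega_{il}=1$. We write $T=\mathrm{Id}-(\omega_{il})$.

The stability theorem of~\cite{hale} assumes a well-defined equilibrium with positive stock, a strongly connected graph, and the inequalities $\theta_i\geq\sum_l\omega_{li}\theta_l$, where $\theta_i=\nu_i/\alpha_i$. Summing over $i$ shows that these inequalities can hold only with equality. The networks below meet the first two assumptions, and we do not impose the third.

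\section{Undecidability in Networked Resource Consumption}\label{sec:main}

\subsection{Aggregate Network Dynamics}
From now on $\rho_i=1/2$ for all $i$, and $\omega_{il}>0$ for all $i\neq l$. The unique equilibrium with $x>0$ is then $x=1/2$, $y_i=1/(2n)$. Put
\[
v=\ln(2x),\qquad w=y-\tfrac{1}{2n}\bone,\qquad a=(b_i\alpha_i)_i,\qquad L=\diag(b_i\nu_i)\,T.
\]
Equation~\eqref{eq:model} becomes
\begin{equation}\label{eq:net}
\dot v=-\tfrac12u-\bone^Tw,\qquad \dot w=\tfrac12au-Lw,\qquad u=e^v-1.
\end{equation}
Call a matrix a \emph{complete Laplacian} if its rows sum to zero and its off-diagonal entries are negative. Every positive vector $a$ and complete Laplacian $L$ arise from the model, through
\begin{equation}\label{eq:param}
b_i=a_i+L_{ii},\qquad \alpha_i=a_i/b_i,\qquad \omega_{il}=-L_{il}/L_{ii}\quad(l\neq i).
\end{equation}
These formulas preserve rationality, and the tie strengths depend on $L$ alone.

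\subsection{Formalizing Long-Run Sustainability}
In~\cite{hale}, the resource is sustainable over $[0,t_{max}]$ if $(v,\dot v)$ stays in a prescribed box $S$ during that interval. We use two infinite-horizon forms of this requirement.

\begin{definition}\label{def:sust}
A \emph{window} is a box $S=[v_{min},v_{max}]\times[d_{min},d_{max}]$ with $(0,0)$ in its interior. A network is \emph{locally sustainable} if, for every window $S$, all trajectories that start close enough to the equilibrium satisfy $(v,\dot v)\in S$ for all $t\geq0$. It is \emph{eventually sustainable} if, for every window $S$, each trajectory satisfies $(v,\dot v)\in S$ for all large $t$. \hfill$\triangle$
\end{definition}

\subsection{Main Result}
Let $\mathcal K\subset\N=\{0,1,\dots\}$ be the halting set, which is recursively enumerable but not decidable.

\begin{theorem}\label{thm:main}
There are an integer $n$, a rational $n\times n$ complete Laplacian $L$, and a computable sequence of positive rational vectors $a^{(j)}$, $j\in\N$, for which Equation~\eqref{eq:net} with $a=a^{(j)}$ behaves as follows.
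\begin{enumerate}
\item If $j\notin\mathcal K$, the origin is globally asymptotically stable.
\item If $j\in\mathcal K$, there is $\delta_j>0$ such that every neighborhood of the origin contains an initial state for which
\[
\liminf_{t\to\infty}v(t)\leq-\delta_j\qquad\text{and}\qquad\limsup_{t\to\infty}v(t)\geq\delta_j.
\]
\end{enumerate}
\end{theorem}
\emph{Proof:} The proof occupies Sections~\ref{sec:real} and~\ref{sec:dio}. \hfill$\blacksquare$

\begin{corollary}\label{cor:undec}
Fix the number of agents, the tie strengths, and the thresholds as in Theorem~\ref{thm:main}. Consider any one of the following properties: global asymptotic stability, local asymptotic stability, Lyapunov stability, convergence of all trajectories to the equilibrium, local sustainability, and eventual sustainability. The set of rational parameters $(b_i,\alpha_i)_{i\leq n}$ with that property is not recursively enumerable. In particular, it is undecidable.
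\end{corollary}
\emph{Proof:} All six properties hold in the first case of Theorem~\ref{thm:main} and fail in the second. An enumeration of the set would thus enumerate $\N\setminus\mathcal K$. \hfill$\blacksquare$

\begin{corollary}\label{cor:mono}
For the same $n$, no algorithm decides from a rational matrix $\mathsf M$ whether the origin of
\[
\dot z=\mathsf Mz+z_1z_2\,(1,-1,0,\dots,0)^T,\qquad z\in\R^{n+1},
\]
is Lyapunov stable. The same holds for local asymptotic stability.
\end{corollary}
\emph{Proof:} Equation~\eqref{eq:model} has this form in the coordinates $z=(x-\frac12,\,1-x-\bone^Ty,\,w_1,\dots,w_{n-1})$. \hfill$\blacksquare$

\section{Prescribing the Long-Run Dynamics of a Network}\label{sec:real}

Fix integers $m\geq1$ and $N\geq2$. Let $\mathcal F$ be the space of maps $F:\R^m\to\R^m$ whose components $F_k(I)=\sum_\gamma F_{k\gamma}I^\gamma$ are homogeneous polynomials of degree $N$, with $F_k$ divisible by $I_k$. Put $|F|=\max|F_{k\gamma}|$. In this section we build a network with $m$ oscillatory modes whose squared amplitudes obey $\dot I=F(I)$ to leading order.

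\subsection{Preliminaries}
Let $\Omega_k=(2N+4)^k$ and $\Omega=(\Omega_1,\dots,\Omega_m)$. For $q\in\mathbb Z^m$ write $|q|=\sum_k|q_k|$. By considering the first nonzero entry of $q$, we see that
\begin{equation}\label{eq:nonres}
q\cdot\Omega\neq0\qquad\text{for }0<|q|\leq2N+3.
\end{equation}
For $q\neq0$, set $Z_q=1/|q|$ if $q$ has exactly one nonzero entry, and $Z_q=0$ otherwise. The set of \emph{nodes} is
\[
\Sigma=\{q\cdot\Omega:0<|q|\leq N\}\cup\{\pm\Omega_{m+1},\pm2\Omega_{m+1},\dots,\pm m\Omega_{m+1}\}.
\]
The listed numbers are distinct nonzero integers, and we call the last $2m$ of them \emph{spare}. If $|q|=N+1$, then $q\cdot\Omega$ is not a node. Put $Z(q\cdot\Omega)=Z_q$ for $0<|q|\leq N$, and $Z(\sigma)=0$ at spare nodes. For distinct $\sigma,\sigma'\in\Sigma$ define
\[
\beta_\sigma=\frac1\sigma-\sigma Z(\sigma),\qquad c_\sigma=\frac12-\ii\beta_\sigma,\qquad
P_{\sigma\sigma'}=\frac{\beta_\sigma-\beta_{\sigma'}}{\sigma-\sigma'},\qquad P_{\sigma\sigma}=E-1-\frac1{\sigma^2}.
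\]
The integer $E$ is chosen so large that the symmetric matrix $P$ is positive definite and $c^*P^{-1}c<1$. This is a Pick matrix of the kind used in boundary interpolation~\cite{bgr}.

Let $\mathcal H=\{\chi\in\C^\Sigma:\chi_{-\sigma}=\bar\chi_\sigma\}$. It is a real vector space that contains $c$ and is preserved by $P$. Rationality in $\mathcal H$ refers to real and imaginary parts. For a parameter $\lambda\in\mathcal H$, the \emph{core system} has state $(v,\zeta,\chi)\in\R^2\times\mathcal H$ and dynamics
\begin{subequations}\label{eq:core}
\begin{align}
\dot v&=-\zeta-Y,\qquad \dot\zeta=u,\qquad u=e^v-1,\\
\dot\chi_\sigma&=\ii\sigma\chi_\sigma+Y-(\ii\beta_\sigma+\lambda_\sigma)u,\qquad Y=\tfrac12u+\ell\chi,\label{eq:filter}
\end{align}
\end{subequations}
where $\ell=-c^TP^{-1}$. With $D=\diag(\ii\sigma)$ and $A=D+\bone\ell$, Equation~\eqref{eq:filter} reads $\dot\chi=A\chi+(c-\lambda)u$. We also use
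\[
\xi=P^{-1}\chi,\qquad r=u-\bone^T\xi .
\]

\begin{lemma}\label{lem:energy}
For every real input $u(t)$, solutions of Equation~\eqref{eq:filter} satisfy
\begin{align}
\dot\xi&=D\xi+P^{-1}(cr-\lambda u),\label{eq:xi}\\
\tfrac{d}{dt}\,\tfrac12\chi^*P^{-1}\chi&=uY-\tfrac12r^2-u\,\xi^*\lambda.\label{eq:storage}
\end{align}
Moreover, $A$ is Hurwitz.
\end{lemma}
\emph{Proof:} The number $J=\ii\beta^T\xi$ is real, and $Y=r/2+J$. The definition of $P$ gives
\[
(DP-PD)\xi=\ii\beta\,(u-r)-J\bone .
\]
Substituting this into Equation~\eqref{eq:filter} gives Equation~\eqref{eq:xi}. Multiplying it by $\xi^*$ gives $\xi^*PD\xi=J(u-r)$, since $\xi^*DP\xi=-\xi^*PD\xi$ on $\mathcal H$. Also $\xi^*c=(u-r)/2+J$. Hence $\xi^*P\dot\xi=Ju+r(u-r)/2-u\xi^*\lambda$, which is Equation~\eqref{eq:storage}.

Now let $u=0$. If $r\equiv0$, then $\xi_\sigma(t)=e^{\ii\sigma t}\xi_\sigma(0)$ and these functions sum to zero, so $\xi=0$. By Equation~\eqref{eq:storage} and LaSalle's principle, $A$ is Hurwitz. \hfill$\blacksquare$

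The transfer functions from $u$ to $-\dot v$ and from $u$ to $v$ are
\[
K_\lambda(s)=\frac1s+\frac12+\ell(s-A)^{-1}(c-\lambda),\qquad \cZ_\lambda(s)=-\frac{K_\lambda(s)}s .
\]

\begin{lemma}\label{lem:transfer}
At each node, $K_\lambda(\ii\sigma)=-\ii\sigma Z(\sigma)+\lambda_\sigma$. For $\lambda=0$ we have
\begin{equation}\label{eq:Z0}
\cZ_0'(\ii\Omega_k)=\frac{\ii E}{\Omega_k}\quad(k\leq m),\qquad \tau\im\cZ_0(\ii\tau)>0\quad\text{for real }\tau\notin\Sigma\cup\{0\}.
\end{equation}
For $\lambda=0$, the linearization of the core system has the simple eigenvalues $\pm\ii\Omega_1,\dots,\pm\ii\Omega_m$, and its other eigenvalues have negative real part.
\end{lemma}
\emph{Proof:} Let $\hat\chi(s)=(s-A)^{-1}(c-\lambda)$. Equation~\eqref{eq:filter} gives
\[
(s-\ii\sigma)\hat\chi_\sigma(s)=K_\lambda(s)-1/s-\ii\beta_\sigma-\lambda_\sigma ,
\]
and setting $s=\ii\sigma$ proves the first claim. Let $\lambda=0$. By Equation~\eqref{eq:xi}, the periodic response of $\xi$ to $u=e^{\ii\sigma t}$ is $e^{\ii\sigma t}$ times the unit vector with index $\sigma$. Thus $\hat\chi_\sigma(\ii\sigma)=P_{\sigma\sigma}$, and differentiating the last display gives $K_0'(\ii\sigma)=E-1$. Since $K_0(\ii\Omega_k)=-\ii\Omega_k$, the formula for $\cZ_0'$ follows.

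Let $\hat re^{\ii\tau t}$ be the response of $r$ to $u=e^{\ii\tau t}$, with $\tau\neq0$. Averaging Equation~\eqref{eq:storage} for $u=\cos\tau t$ gives
\[
\tau\im\cZ_0(\ii\tau)=\re K_0(\ii\tau)=|\hat r|^2/2.
\]
If $\tau\notin\Sigma$ and $\hat r=0$, then the response of $\xi$ vanishes by Equation~\eqref{eq:xi}, which forces $\hat r=1$. This contradiction proves the inequality.

The characteristic polynomial of the linearization is $s\det(s-A)\,(s+K_\lambda(s))$, which is nonzero at $s=0$. The minimum principle, applied to $\re(K_0-1/s)$, shows that $\re(s+K_0(s))>0$ for $\re s>0$. A zero on the imaginary axis must be at a node with $Z(\sigma)=1$, that is, at some $\pm\ii\Omega_k$. These are zeros, and the derivative of $s+K_0$ there is $E\neq0$. \hfill$\blacksquare$

\subsection{Enforcing the Network Structure}
We next embed the core system in a network. The argument adapts the invariant polytope method for phase-type distributions~\cite{ocinneide}.

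\begin{lemma}\label{lem:network}
There are $n$, a rational complete Laplacian $L$, and an affine map $\lambda\mapsto a_\lambda\in\R^n$ with rational coefficients and $a_0>0$, with the following property. A linear change of the variable $w$, independent of $\lambda$, turns Equation~\eqref{eq:net} with $a=a_\lambda$ into the core system together with a Hurwitz linear system driven by $(u,\zeta,\chi)$.
\end{lemma}
\emph{Proof:} Since $c^*P^{-1}c<1$, the ellipsoid $\{\chi^*P^{-1}\chi\leq1\}\subset\mathcal H$ contains $c$ in its interior, and $|\ell\chi|<1$ on it. Add to its quadratic form a small multiple of a strict quadratic Lyapunov function for $A$. We obtain an ellipsoid $\mathcal B$ with the same two properties and with $(\mathrm{Id}+t_0A)\mathcal B\subset\operatorname{int}\mathcal B$ for some rational $t_0>0$. Choose finitely many rational points $\chi^i\in\mathcal B$ whose convex hull contains $c$ and $(\mathrm{Id}+t_0A)\mathcal B$ in its interior. A rational interior point is a convex combination of all the $\chi^i$ with positive rational weights. Hence
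\[
A\chi^i=\sum_{l\neq i}\varrho_{il}(\chi^l-\chi^i),\qquad c-\lambda=\sum_i\vartheta_i\chi^i,\qquad\sum_i\vartheta_i=1,
\]
where the $\varrho_{il}$ are positive rationals, and the $\vartheta_i$ are rational affine functions of $\lambda$ that are positive at $\lambda=0$.

Let $\mu$ be the stationary distribution of the Markov chain with rates $\varrho_{il}$. It is positive and rational. We have $A\sum_i\mu_i\chi^i=0$, so $\sum_i\mu_i\chi^i=0$. For a suitable $n$, the numbers $n_i=n\mu_i(1+\ell\chi^i)$ are therefore positive integers with sum $n$. Divide the agents into groups of sizes $n_i$, and let $\bar w_i$ be the mean of $w$ over group $i$. Give each agent $k$ of group $i$ the dynamics
\[
\dot w_k=\frac{\vartheta_i}{n\mu_i}u+(\bar w_i-w_k)+\sum_{l\neq i}\frac{\mu_l\varrho_{li}}{\mu_i}(\bar w_l-w_k).
\]
This defines $a_\lambda$ and a complete Laplacian $L$.

By stationarity of $\mu$, the variables $\pi_i=n\mu_i\bar w_i$ satisfy $\dot\pi_i=\vartheta_iu+\sum_{l\neq i}(\varrho_{li}\pi_l-\varrho_{il}\pi_i)$. Thus $\zeta=\sum_i\pi_i$ and $\chi=\sum_i\pi_i\chi^i$ satisfy
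\[
\dot\zeta=u,\qquad\dot\chi=A\chi+(c-\lambda)u,\qquad\bone^Tw=\zeta+\ell\chi ,
\]
so $(v,\zeta,\chi)$ solves the core system. The map $w\mapsto(\zeta,\chi)$ is onto, because the $\chi^i$ affinely span $\mathcal H$. Its kernel is invariant under $L$ and does not contain $\bone$. Zero is a simple eigenvalue of $L$ and its other eigenvalues have positive real part, so $-L$ is Hurwitz on this kernel. Splitting $\R^n$ into the kernel and a complement proves the lemma. \hfill$\blacksquare$

\subsection{Enforcing Global Confinement}
For $\lambda\neq0$ the energy of the core system need not decrease. The next lemma shows that large motions still decay. It relies on the positivity of the stock, that is, on $u>-1$.

\begin{lemma}\label{lem:global}
Let $\mathcal U$ be a neighborhood of the origin. For all sufficiently small $\lambda$, every solution of Equation~\eqref{eq:net} with $a=a_\lambda$ is bounded for $t\geq0$ and has its $\omega$-limit set in $\mathcal U$.
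\end{lemma}
\emph{Proof:} Consider the proper, positive definite function
\[
V=e^v-1-v+\tfrac12\zeta^2+\tfrac12\chi^*P^{-1}\chi .
\]
By Lemma~\ref{lem:network}, it suffices to show that, for each $\delta>0$ and all small $\lambda$, every solution of the core system eventually satisfies $V\leq\delta$. Below, $C$ denotes constants independent of $\lambda$ and of the solution. Equation~\eqref{eq:storage} and $u=r+\bone^T\xi$ give
\begin{equation}\label{eq:Vdot}
\dot V=-\tfrac12r^2-u\,\xi^*\lambda\leq-\tfrac14r^2+C|\lambda||\xi|^2 .
\end{equation}
In particular $\dot V\leq CV$, so solutions exist for all $t\geq0$.

Let $\|\cdot\|$ be the norm of $L^2(0,2\pi)$, and put $\Theta(t)=\sum_\sigma\xi_\sigma(0)e^{\ii\sigma t}$. Gr\"onwall's inequality applied to Equation~\eqref{eq:xi} gives
\begin{equation}\label{eq:gron}
\sup_{[0,2\pi]}|\xi(t)-e^{Dt}\xi(0)|+\|u-\Theta\|\leq C\big(\|r\|+|\lambda||\xi(0)|\big).
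\end{equation}
The real trigonometric polynomial $\Theta$ has mean zero, so its negative part $\Theta_-$ vanishes only if $\xi(0)=0$. By homogeneity and compactness, $|\xi(0)|\leq C\|\Theta_-\|$. Since $u>-1$, we also have $\|\Theta_-\|\leq\sqrt{2\pi}+\|u-\Theta\|$. For small $\lambda$ these bounds give $\sup_{[0,2\pi]}|\xi|\leq C(1+\|r\|)$, and Equation~\eqref{eq:Vdot} yields
\begin{equation}\label{eq:window}
V(2\pi)-V(0)\leq-\tfrac18\|r\|^2+C|\lambda| .
\end{equation}

We claim that there is $r_0>0$ such that, for small $\lambda$, the bound $V(0)\geq\delta/2$ implies $\|r\|\geq r_0$. Otherwise take a sequence of solutions with $V(0)\geq\delta/2$, $\lambda\to0$, and $\|r\|\to0$. Along a subsequence $\xi(0)$ converges, and by Equation~\eqref{eq:gron} the functions $u$ converge in $L^2$ and almost everywhere to a trigonometric polynomial of mean zero. That polynomial equals $-1$ at only finitely many points of $[0,2\pi]$, so $v(t)$ has a finite limit for almost every $t$. Now
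\[
v(t)=v(0)-\zeta(0)t-\int_0^t\big(Y(t')+(t-t')u(t')\big)\,dt',
\]
and the integral stays bounded. Using two values of $t$, we see that $v(0)$ and $\zeta(0)$ are bounded. A further subsequence therefore converges to a solution with $\lambda=0$, $V(0)\geq\delta/2$, and $r\equiv0$ on $[0,2\pi]$.

For this solution $u=\Theta$ and $\dot v=-\zeta-Y$ are trigonometric polynomials, and $\dot u=(1+u)\dot v$. Degrees add under multiplication, so $\dot v$ is constant. Since $u$ is periodic with mean zero, we get $\dot v=0$ and $u=0$. Then $v$, $\xi$, and $\zeta$ all vanish, which contradicts $V(0)\geq\delta/2$ and proves the claim.

The claim and Equation~\eqref{eq:window} apply on every interval of length $2\pi$. For small $\lambda$ they give $V(t+2\pi)\leq\max\{V(t)-r_0^2/16,\ \delta\}$ for all $t\geq0$. Hence $V\leq\delta$ eventually. \hfill$\blacksquare$

\subsection{Enforcing the Amplitude Equations}
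We now choose $\lambda$ in terms of a small $F\in\mathcal F$. For $|q|=N$, let $\gamma=(|q_1|,\dots,|q_m|)$, let $\#q$ be the number of nonzero entries of $q$, and put
\begin{equation}\label{eq:kappaF}
\kappa_q=-\ii E\,2^{-\#q}\sum_{l:\,q_l\neq0}\frac{F_{l\gamma}}{\Omega_lq_l}.
\end{equation}
Write $\cZ_q=\cZ_\lambda(\ii q\cdot\Omega)$ for $q\neq0$. We require
\begin{equation}\label{eq:interp}
\cZ_q=Z_q\ \ (0<|q|<N),\qquad
\cZ_q=Z_q+\frac{(1-Z_q)\kappa_q}{1-Z_q+\kappa_q}\ \ (|q|=N),\qquad
\cZ_\lambda'(\pm\ii\Omega_k)=\cZ_0'(\pm\ii\Omega_k)\ \ (k\leq m).
\end{equation}
These conditions determine $\lambda$. Indeed, $(K_\lambda(s)-K_0(s))\det(s-A)$ is a real polynomial of degree less than $|\Sigma|$ that depends linearly on $\lambda$. By Lemma~\ref{lem:transfer} this dependence is injective, hence bijective. There are $2m$ spare nodes, so Equation~\eqref{eq:interp} is a Hermite interpolation problem for this polynomial with exactly $|\Sigma|$ conditions. Its data are symmetric under conjugation because $\kappa_{-q}=\bar\kappa_q$. The solution $\lambda(F)$ is a rational function of $F$ with rational coefficients, and $\lambda(0)=0$. We set $a(F)=a_{\lambda(F)}$.

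Since $\cZ_{\lambda(F)}(\pm\ii\Omega_k)=1$, the numbers $\pm\ii\Omega_k$ remain eigenvalues of the linearized network. For small $F$ they are simple, and all other eigenvalues have negative real part.

We apply the center manifold and normal form theorems~\cite{carr,vdb}, treating $F$ as a constant state. They give the following for small $F$, with neighborhoods and error bounds independent of $F$. There is a locally invariant manifold through the origin, of any prescribed finite smoothness, with coordinates $z\in\C^m$. It contains every complete trajectory that stays close enough to the origin. Asymptotic stability on it implies local asymptotic stability of the network. With $I_k=|z_k|^2$, Equation~\eqref{eq:nonres} allows its dynamics to be written as
\begin{equation}\label{eq:nf}
\dot z_k=z_k\big(\ii\Omega_k+\Phi_k(I)\big)+O(|z|^{2N+2}),
\end{equation}
where $\Phi_k$ is a complex polynomial of degree at most $N$, with no constant term and with coefficients continuous in $F$.

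The monomials $z_kI^\gamma$ in the Taylor polynomial of $u$ of degree $2N+1$ sum to $z_k$ times a polynomial in $I$. That polynomial is nonzero at $I=0$, because an eigenvector for $\ii\Omega_k$ has nonzero $v$-component. We take this sum as the new coordinate $z_k$, which preserves the form of Equation~\eqref{eq:nf}.

\begin{lemma}\label{lem:nf}
Let $N'\in\{N,N+1\}$, and suppose that $\cZ_q=Z_q$ for $0<|q|<N'$. Then $2I_k\re\Phi_k$ has no terms of degree less than $N'$, and its part of degree $N'$ is
\begin{equation}\label{eq:coef}
-\frac{\Omega_k}{E}\sum_{|q|=N'}q_k\im(\kappa_q)\prod_lI_l^{|q_l|},\qquad\text{where}\quad
\kappa_q=\frac{(\cZ_q-Z_q)(1-Z_q)}{1-\cZ_q}.
\end{equation}
\end{lemma}
\emph{Proof:} The computation is given in the Appendix. \hfill$\blacksquare$

For $|q|=N$, Equation~\eqref{eq:interp} makes this $\kappa_q$ equal to the one in Equation~\eqref{eq:kappaF}.

\subsection{Overall Realization Result}
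Put $R=I_1+\dots+I_m=|z|^2$. The preceding lemmas combine into the following theorem.

\begin{theorem}\label{thm:real}
Fix $m\geq1$ and $N\geq2$. There are a rational complete Laplacian $L$, positive constants $\epsilon,R_0,c_0,C_0$, and a rational map $F\mapsto a(F)$ with rational coefficients, such that the following holds for all $F\in\mathcal F$ with $|F|\leq\epsilon$. The vector $a(F)$ is positive, and Equation~\eqref{eq:net} with $a=a(F)$ has a forward invariant manifold $\mathcal M_F$, parametrized by $\{z\in\C^m:R\leq R_0\}$ with $z=0$ at the origin, that has these properties.
\begin{enumerate}
\item On $\mathcal M_F$,
\begin{equation}\label{eq:amp}
\dot I=F(I)+\mathcal E(z),\qquad|\mathcal E|\leq C_0R^{N+1},\qquad\bone^T\mathcal E\leq-c_0R^{N+1}.
\end{equation}
\item Along a trajectory on $\mathcal M_F$, the maximum of $v$ on $[t,t+2\pi]$ is at least $c_0\sqrt{R(t)}$, and its minimum is at most $-c_0\sqrt{R(t)}$.
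\item If a continuous positive definite function on $\mathcal M_F$ decreases strictly along all nonzero trajectories in $\mathcal M_F$, then the origin is globally asymptotically stable for the whole network.
\end{enumerate}
\end{theorem}
\emph{Proof:} Equation~\eqref{eq:nf} gives $\dot I_k=2I_k\re\Phi_k+O(R^{N+3/2})$. Apply Lemma~\ref{lem:nf} with $N'=N$, insert Equation~\eqref{eq:kappaF}, and sum over the $2^{\#q}$ choices of signs of $q$. The terms with $l\neq k$ cancel, and the part of degree $N$ is exactly $F_k$.

For $F=0$ we have $\lambda=0$, and the lemma also applies with $N'=N+1$. The terms of degree $N+1$ in $\dot R$ are then
\[
-\frac1E\sum_{|q|=N+1}\frac{(1-Z_q)^2}{|1-\cZ_q|^2}\,(q\cdot\Omega)\im\cZ_q\,\prod_lI_l^{|q_l|}.
\]
Every coefficient is negative by Equation~\eqref{eq:Z0}. Continuity in $F$ gives Equation~\eqref{eq:amp} for small $R_0$ and $\epsilon$.

For $0\leq t'\leq2\pi$ we have $v(t+t')=2\re\sum_kz_k(t)e^{\ii\Omega_kt'}+O(R(t))$. The main term is a trigonometric polynomial of mean zero. By compactness, its maximum and the negative of its minimum are at least a fixed multiple of $|z(t)|$. This gives the second property after decreasing $R_0$ and $c_0$.

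Now decrease $\epsilon$ so that $\dot R<0$ when $R=R_0$, which makes $\mathcal M_F$ forward invariant. Choose a neighborhood $\mathcal U$ of the origin such that, for all small $F$, complete trajectories in $\mathcal U$ lie in $\mathcal M_F$. Decrease $\epsilon$ again so that Lemma~\ref{lem:global} applies. Every $\omega$-limit set is then a nonempty compact invariant subset of $\mathcal M_F$. A function as in the third property increases strictly in backward time away from the origin, so its maximum on such a set is attained at the origin. Thus every trajectory converges to the origin. The same function proves asymptotic stability on $\mathcal M_F$, and hence local asymptotic stability of the network. \hfill$\blacksquare$

\section{Encoding a Diophantine Equation}\label{sec:dio}

We know only bounds on the remainder $\mathcal E$, so the undecidability theorems for exact homogeneous fields in~\cite{korda,sll} cannot simply be inserted into Theorem~\ref{thm:real}. This section constructs fields whose behavior is the same for every remainder allowed by Equation~\eqref{eq:amp}. As in~\cite{korda}, we prescribe a flow of directions and a radial growth rate. As in~\cite{sll}, we start from Hilbert's tenth problem. Testing integrality by a periodic function with a large polynomial penalty goes back to Richardson~\cite{richardson}.

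\subsection{Preliminaries}
By the Davis--Putnam--Robinson--Matiyasevich theorem~\cite{mat}, there is a polynomial $Q(j,s)$ with integer coefficients, $s=(s_1,\dots,s_d)$, such that $j\in\mathcal K$ if and only if $Q(j,s)=0$ for some $s\in\N^d$.

Consider the state $X=(s,\varphi,\psi)\in\R^d\times\C^d\times\C=\R^{3d+2}$, and put
\[
\Lambda=\Lambda_0+j+|X|^2,
\]
where the integer $\Lambda_0\geq2$ will be chosen last. Fix an integer $M\geq1$, independent of $j$ and $\Lambda_0$, such that
\begin{equation}\label{eq:M}
|\nabla_sQ(j,s')|^2\leq\Lambda^M\qquad\text{whenever }\max_l|s'_l-s_l|\leq1/2.
\end{equation}
Let $f_0$ be the vector field with flow $\phi_\tau(X)=(s,(e^{2\ii s_l\tau}\varphi_l)_l,e^{\ii\tau}\psi)$. This flow preserves $\Lambda$. We regard $s$ as a candidate solution and $\psi$ as a clock. A nonzero $\varphi_l$ returns to its position after half a turn of the clock exactly when $s_l$ is an integer. Define
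\[
H=\Lambda^{M+2},\qquad\Gamma=\frac{H}{1+H^2(\im\psi)^2},\qquad G=1-4Q(j,s)^2-\Lambda^M|\varphi-\bone|^2,\qquad
h_0=\frac12\int_0^\pi(\Gamma G)\circ\phi_\tau\,d\tau .
\]
The pulse $\Gamma$ samples $G$ once every half turn.

For a function $\eta$ with values in $(0,1]$, let $f$ be the field
\begin{equation}\label{eq:f}
s_l'=-\eta^2\Gamma\im\varphi_l,\qquad
\varphi_l'=2\ii s_l\varphi_l+\eta(\Gamma-\varphi_l),\qquad
\psi'=\ii\psi+\eta(1-|\psi|^2)\psi .
\end{equation}
The terms added to $f_0$ form a weak phase-locked loop. There is an integer $B\geq M+2$, independent of $j$, $\Lambda_0$, and $\eta$, such that on all of $\R^{3d+2}$
\begin{equation}\label{eq:B}
\max\{1/\Gamma,\ |h_0|,\ |\nabla h_0|,\ |f-f_0|/\eta\}\leq\Lambda^B .
\end{equation}
This holds because $j$ and $|X|^2$ are at most $\Lambda$, the denominator of $\Gamma$ is at least one, and the derivative of $\phi_\tau$ grows at most linearly in $|X|$ for $\tau\in[0,\pi]$. We now set
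\[
\eta=\Lambda^{-4B},\qquad g=\eta^3\Gamma G,\qquad h=\eta^3h_0 .
\]

Next we turn $(f,g)$ into a homogeneous field. Let $m=3d+3$. Let $X_{min}\in\R^{m-1}$ have entries $-1/2$ in the $s$-coordinates and $-2$ in the others. For $I$ in the open positive orthant put
\[
p=I/R,\qquad X=X_{min}+(p_1,\dots,p_{m-1})/p_m .
\]
With $\Delta=\eta^{-3}(1+H^2(\im\psi)^2)$, both $\Delta f$ and $\Delta g$ are polynomial in $X$. Their degrees are less than some $M'$ that is independent of $j$ and $\Lambda_0$. Put $N=mM'+2$, $\hat f=(f,0)\in\R^m$, and
\begin{equation}\label{eq:F}
W=\epsilon_j(p_1\cdots p_m)^{M'}\Delta,\qquad
F^{(j)}(I)=R^NW\big[p_m\hat f+(g-p_m\bone^T\hat f)\,p\big].
\end{equation}
Each component of $Wf$, and also $Wg$, is a homogeneous polynomial of degree $mM'$ in $p$ that is divisible by $p_1\cdots p_m$. Thus $F^{(j)}\in\mathcal F$.

Apply Theorem~\ref{thm:real} with these $m$ and $N$, taking $\epsilon$ rational. Its constants do not depend on $j$ or $\Lambda_0$. Let $\epsilon_j$ be the first of $1,\frac12,\frac14,\dots$ for which $|F^{(j)}|\leq\epsilon$. In the rest of this section, the constants $C$ and those in $O(\cdot)$ are independent of $j$, $\Lambda_0$, and the state.

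Under $\dot I=F^{(j)}(I)$ we have $\dot X=R^{N-1}Wf$ and $\dot R=R^NWg$. The Jacobian of $I\mapsto X$ is $O(1/(Rp_m^2))=O(\Lambda/R)$. On the part of $\mathcal M_{F^{(j)}}$ where all $I_k>0$, and in the time $d\tau=R^{N-1}W\,dt$, Equation~\eqref{eq:amp} therefore gives
\begin{equation}\label{eq:chart}
\frac{dX}{d\tau}=f(X)+O\Big(\frac{\Lambda R}W\Big),\qquad
g-C\frac RW\leq\frac{d\ln R}{d\tau}\leq g-c_0\frac RW .
\end{equation}

\subsection{Enforcing Decay When There Is No Solution}

\begin{lemma}\label{lem:no}
For all sufficiently large $\Lambda_0$ and all $j\notin\mathcal K$, the network with $a=a(F^{(j)})$ is globally asymptotically stable.
\end{lemma}
\emph{Proof:} Let all $s_l>-1/2$, and let $s^*\in\N^d$ be a nearest integer point to $s$. For each $l$,
\[
|\varphi_l-1|^2+|e^{2\pi\ii s_l}\varphi_l-1|^2\geq\tfrac12|1-e^{2\pi\ii s_l}|^2\geq8(s_l-s_l^*)^2 .
\]
Since $Q(j,s^*)$ is a nonzero integer, Equation~\eqref{eq:M} gives $Q(j,s)^2+\Lambda^M|s-s^*|^2\geq1/2$. Hence $G+G\circ\phi_\pi\leq-2$. As $\Gamma\circ\phi_\pi=\Gamma$, we obtain
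\[
\Gamma G+f_0\cdot\nabla h_0=\tfrac12\Gamma\,(G+G\circ\phi_\pi)\leq-\Gamma .
\]
Using $f_0\cdot\nabla\Lambda=0$, $|\nabla\Lambda|\leq\Lambda$, and Equation~\eqref{eq:B}, we find for large $\Lambda_0$ that
\begin{equation}\label{eq:sub}
\eta^{-3}(g+f\cdot\nabla h)\leq-\Lambda^{-B}+(1+12B)\Lambda^{-2B}<0 .
\end{equation}

Regard $h$ as a function of $I$. Then $|h|\leq\Lambda^{-11B}$ and $R|\nabla_Ih|\leq C\Lambda^{1-11B}\leq C/\Lambda_0$. Since $\Lambda\to\infty$ as $p_m\to0$, the function $h$ extends to a $C^1$ function on the closed orthant minus the origin, vanishing where $I_m=0$. By Equation~\eqref{eq:sub} and continuity, the derivative of $\ln R+h$ along $F^{(j)}$ is nonpositive on that whole set. Equation~\eqref{eq:amp} now gives
\[
\frac d{dt}(\ln R+h)\leq\Big(-c_0+\frac C{\Lambda_0}\Big)R^N<0
\]
on $\mathcal M_{F^{(j)}}\setminus\{0\}$, if $\Lambda_0$ is large. The third property in Theorem~\ref{thm:real} applies to the function $Re^h$. \hfill$\blacksquare$

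\subsection{Enforcing Oscillation When There Is a Solution}

\begin{lemma}\label{lem:yes}
For all sufficiently large $\Lambda_0$ and all $j\in\mathcal K$, there is $R_*>0$, depending on $j$ and $\Lambda_0$, such that $\mathcal M_{F^{(j)}}$ contains trajectories with arbitrarily small $R(0)>0$ and $\liminf_{t\to\infty}R(t)\geq R_*$.
\end{lemma}
\emph{Proof:} Let $Q(j,s^*)=0$ with $s^*\in\N^d$. Put $\Lambda_*=\Lambda_0+j+|s^*|^2+d+1$, let $H_*$ and $\eta_*$ be the corresponding values of $H$ and $\eta$, and put $\delta=\Lambda_*^{-M}$. All estimates below are uniform in $j$ and $s^*$, and $o(\cdot)$ refers to $\Lambda_0\to\infty$. Introduce an angle $\theta$ and coordinates $\tilde X=(\tilde s,\tilde\varphi,\tilde\psi)\in\R^d\times\C^d\times\R$ by
\[
s=s^*+\eta_*\tilde s,\qquad\varphi_l=e^{2\ii s_l^*\theta}(1+\tilde\varphi_l),\qquad\psi=(1+\tilde\psi)e^{\ii\theta}.
\]
The real-linear map
\[
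\mathcal A\tilde X=\big(-\im\tilde\varphi,\ \ 2\ii\tilde s-\tilde\varphi-\tilde\psi\bone,\ \ -2\tilde\psi\big)
\]
has eigenvalues $-2$, $-1$, and $(-1\pm\ii\sqrt7)/2$. Fix a norm $\|\cdot\|$ and $c_1>0$ with $\|\mathrm{Id}+t\mathcal A\|\leq1-c_1t$ for small $t>0$. Call the set $\|\tilde X\|\leq2\delta$ the \emph{tube}. We show that suitable trajectories stay in the tube, and that $R$ grows there whenever it is small.

\emph{Step 1: the remainder is negligible.} In the tube $\Lambda-\Lambda_*=O(\delta)$, so the ratios $H/H_*$ and $\eta/\eta_*$ are $1+o(\delta)$. Each entry of $X-X_{min}$ is positive and varies by a bounded factor over the tube, and so does each $p_k$. The maximum $W_+$ and minimum $W_-$ of $W$ on the tube thus satisfy $W_+/W_-=O(H_*^2)$.

Since $g<2\eta_*^3H_*$, Equation~\eqref{eq:chart} shows that $R$ cannot rise through $R_1=2\eta_*^3H_*W_+/c_0$ while $X$ is in the tube. For $R\leq R_1$, the bound $B\geq M+2$ gives
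\begin{equation}\label{eq:noise}
\Lambda R/W=O(\Lambda_*H_*^3\eta_*^3)=o(\eta_*^2\delta).
\end{equation}
So $d\theta/d\tau=1+o(\eta_*^2\delta)$, and we may use $\theta$ as time. The Jacobian of $X\mapsto\tilde X$ is $O(1/\eta_*)$. Up to errors $o(\eta_*\delta)$, Equations~\eqref{eq:f} and~\eqref{eq:chart} become
\begin{equation}\label{eq:tilde}
\begin{aligned}
d\tilde s_l/d\theta&=-(\eta^2/\eta_*)\,\Gamma\im\big(e^{2\ii s_l^*\theta}(1+\tilde\varphi_l)\big),\\
d\tilde\varphi_l/d\theta&=2\ii\eta_*\tilde s_l(1+\tilde\varphi_l)+\eta\big(\Gamma e^{-2\ii s_l^*\theta}-1-\tilde\varphi_l\big),\\
d\tilde\psi/d\theta&=-\eta\,\tilde\psi(1+\tilde\psi)(2+\tilde\psi).
\end{aligned}
\end{equation}

\emph{Step 2: one turn of the clock.} Start with $\theta=0$, $\|\tilde X(0)\|\leq\delta$, and $0<R\leq\min\{R_0,R_1\}$. The right sides of Equation~\eqref{eq:tilde} are $O(\eta_*H_*)=o(\delta)$. Hence $\tilde X(\theta)=\tilde X(0)+o(\delta)$ for $0\leq\theta\leq2\pi$, and the trajectory stays in the tube during this turn. It follows that $\Gamma=(1+o(\delta))\Gamma_*$, where
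\[
\Gamma_*(\theta)=\frac{H_*}{1+H_*^2(1+\tilde\psi(0))^2\sin^2\theta}.
\]
This function is even, satisfies $\Gamma_*\sin^2\theta=O(1/H_*)$, and has mean
\[
H_*\big(1+H_*^2(1+\tilde\psi(0))^2\big)^{-1/2}=1-\tilde\psi(0)+o(\delta).
\]
Because $s_l^*$ is an integer, $1-\cos(2s_l^*\theta)\leq2\Lambda_*\sin^2\theta$. Also $\Lambda_*/H_*=o(\delta)$. So the mean of $\Gamma_*e^{\pm2\ii s_l^*\theta}$ is $1-\tilde\psi(0)+o(\delta)$ as well. Integrating Equation~\eqref{eq:tilde} gives
\[
\tilde X(2\pi)=(\mathrm{Id}+2\pi\eta_*\mathcal A)\tilde X(0)+o(\eta_*\delta).
\]
Thus $\|\tilde X(2\pi)\|\leq\delta$ for large $\Lambda_0$. By induction the trajectory stays in the tube for all $\theta\geq0$.

\emph{Step 3: the amplitude.} In the tube $Q(j,s)=o(1)$ by Equation~\eqref{eq:M}, and $|\varphi-\bone|^2\leq2|\tilde\varphi|^2+8\Lambda_*\sin^2\theta$. Therefore $\Gamma G=(1+o(1))\Gamma+o(1)$. The integrals of $g$ and $|g|$ over one turn both equal $(2\pi+o(1))\eta_*^3$. By Equations~\eqref{eq:chart} and~\eqref{eq:noise}, $R$ changes by less than a factor of two within a turn. Its values $R$ and $R^+$ at the start and end of the turn satisfy
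\[
\ln R^+\geq\ln R+\eta_*^3-CR/W_- .
\]
So $R$ grows by a fixed factor in each turn that starts below $R_2=\eta_*^3W_-/(2C)$. Consequently $\liminf R\geq R_2/4$, however small the initial value of $R$. Since $R$ and $W$ stay between positive bounds, $\theta\to\infty$ corresponds to $t\to\infty$. Take $R_*=R_2/4$. \hfill$\blacksquare$

\subsection{Overall Reduction}
\emph{Proof of Theorem~\ref{thm:main}:} Fix $\Lambda_0$ so large that Lemmas~\ref{lem:no} and~\ref{lem:yes} both hold. Take $L$ from Theorem~\ref{thm:real}, and set $a^{(j)}=a(F^{(j)})$. The polynomial $Q$, the numbers $M,B,M',\Lambda_0,\epsilon$, and the map $F\mapsto a(F)$ are a finite amount of rational data that does not depend on $j$. Hence $a^{(j)}$ is rational and computable from $j$. The first case of the theorem is Lemma~\ref{lem:no}. The second follows from Lemma~\ref{lem:yes} and the second property in Theorem~\ref{thm:real}, with $\delta_j=c_0\sqrt{R_*}$. \hfill$\blacksquare$

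\section{Discussion}\label{sec:disc}

\subsection{Structural Criteria and Certificates}
All networks in Theorem~\ref{thm:main} have the same matrix $T$, the same thresholds, and the same equilibrium. By decreasing $\epsilon$, their remaining parameters can be placed in an arbitrarily small neighborhood of one point. Under the balance condition of~\cite{hale}, stability does not depend on the sensitivities. Without that condition, small changes in the sensitivities and ecological weights can encode the halting problem.

Corollary~\ref{cor:undec} also limits what sufficient conditions can achieve. Take any class of finite stability certificates whose validity can be checked by an algorithm, such as rational solutions of matrix inequalities or sum-of-squares identities of unbounded degree. The networks it certifies form a recursively enumerable set. If the class is sound, it therefore misses some globally stable network in our family. This differs from the homogeneous polynomial case, where global asymptotic stability is recursively enumerable~\cite{sll}.

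\subsection{Scope}
The number of agents is enormous, and we have not tried to reduce it. The parameters are finely tuned, so the theorem does not exclude useful tests for small communities or for typical parameters. The oscillations in the halting case are small, and by Lemma~\ref{lem:global} the resource never collapses in these networks. Finally, Definition~\ref{def:sust} quantifies over all windows and over unbounded time. We make no claim about the finite-horizon question of~\cite{hale} for one given box and one given initial state.

\section{Conclusion}\label{sec:conc}
A single logistic resource, harvested by agents who respond linearly, can reproduce a wide class of homogeneous polynomial dynamics to leading order in its slowly varying amplitudes. All of its long-run motion can be confined to the region where that description is valid. As a result, stability and the two long-run forms of sustainability considered here are undecidable on one fixed, large social network. An effective characterization of stable communities in this model must therefore restrict the class of networks or leave some cases unanswered.

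\appendix
\emph{Proof of Lemma~\ref{lem:nf}:} We treat $u,v,\zeta,\chi$ as functions on the center manifold and use their Taylor polynomials of degree $2N+1$ in $(z,\bar z)$. A monomial $\prod_kz_k^{\gamma_k}\bar z_k^{\gamma'_k}$ has \emph{weight} $\gamma-\gamma'$, and $u_q$ denotes the part of $u$ of weight $q$. Let $z^q$ be the monomial of weight $q$ and least degree. Its degree is $|q|$, and $z^qz^{-q}=\prod_lI_l^{|q_l|}$. With $\mathbf e_k$ the $k$th unit vector, our choice of coordinates says that $u_{\mathbf e_k}=z_k$ and $u_{-\mathbf e_k}=\bar z_k$.

We compare $u$ with the series $U=\sum_{q\neq0}z^q$. The function $1+U$ is a product of Poisson kernels, so
\begin{equation}\label{eq:poisson}
1+U=\prod_k\frac{1-I_k}{|1-z_k|^2},\qquad\ln(1+U)=\sum_k\ln(1-I_k)+\sum_{q\neq0}Z_qz^q .
\end{equation}
This identity is the reason for the definition of $Z_q$. Put $\tilde u=u-U$.

\emph{Step 1: the linear equations.} By Equation~\eqref{eq:nf}, time differentiation acts on terms of weight $q$ as $\ii q\cdot\Omega+\mathcal D$, where
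\[
\mathcal D=\sum_k\big(\Phi_kz_k\,\partial_{z_k}+\bar\Phi_k\bar z_k\,\partial_{\bar z_k}\big).
\]
The operator $\mathcal D$ preserves weight and raises degree, so it is nilpotent on truncated polynomials. For $0<|q|\leq2N+1$ we have $q\cdot\Omega\neq0$, and $A$ is Hurwitz. We can therefore eliminate $\zeta_q$ and $\chi_q$ from the core system. Through degree $2N+1$ this gives
\[
v_q=\cZ_\lambda(\ii q\cdot\Omega+\mathcal D)\,u_q\quad(q\neq0),\qquad u_0=\mathcal D\zeta_0 .
\]
Let $\varsigma\geq1$ be the smaller of $N'-1$ and the least degree in $I$ that occurs in any $\Phi_k$. Then $\mathcal D$ raises degree by at least $2\varsigma$. Write $\equiv$ for equality through degree $2\varsigma+1$, which is at most $2N+1$. The polynomials $\zeta_0$ and $u_q$ with $|q|\geq2$ have no terms of degree less than two. Hence
\begin{equation}\label{eq:lin}
\tilde u_0\equiv0,\qquad v_{\mathbf e_k}\equiv z_k+\frac{\ii E}{\Omega_k}z_k\Phi_k,\qquad v_q\equiv\cZ_qu_q\quad(2\leq|q|\leq2\varsigma+1),
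\end{equation}
where we used Equations~\eqref{eq:Z0} and~\eqref{eq:interp}.

\emph{Step 2: the size of $\tilde u$.} We have $v=\ln(1+U)+\ln(1+\tilde u/(1+U))$. Suppose that $\tilde u$ has no terms of degree less than $l$, where $2\leq l\leq2\varsigma+1$. By Equations~\eqref{eq:poisson} and~\eqref{eq:lin}, the terms of degree $l$ on the two sides of
\begin{equation}\label{eq:low}
(1-\cZ_q)\tilde u_q=(\cZ_q-Z_q)z^q,\qquad 2\leq|q|\leq l,
\end{equation}
agree. Here $\cZ_q\neq1$, since by Equation~\eqref{eq:nonres} the number $\ii q\cdot\Omega$ is not an eigenvalue of the linearization. The right side vanishes for $|q|<N'$, and $\tilde u_0\equiv\tilde u_{\pm\mathbf e_k}=0$. By induction on $l$, the series $\tilde u$ has no terms of degree less than $\min\{N',2\varsigma+2\}$. This number is at least $\varsigma+1$, so $\tilde u^2\equiv0$ and
\begin{equation}\label{eq:logs}
v-\ln(1+U)\equiv\frac{\tilde u}{1+U}.
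\end{equation}

\emph{Step 3: the solvability condition.} Apply $\bar z_k\partial_{\bar z_k}$ to $U$ and to $\ln(1+U)$ to get
\[
\bar z_k\partial_{\bar z_k}U=\sum_{q_k>0}q_kz^{-q},\qquad
\frac{\bar z_k\partial_{\bar z_k}U}{1+U}=-\frac{I_k}{1-I_k}+\sum_{q_k>0}q_kZ_qz^{-q}.
\]
Multiply Equation~\eqref{eq:logs} by the first of these series, which has no constant term, and take the part of weight zero. Since $\tilde u_0\equiv0$, we obtain, through degree $2\varsigma+2$,
\[
\sum_{q_k>0}q_kz^{-q}(v_q-Z_qz^q)=\sum_{q_k>0}q_kZ_qz^{-q}\tilde u_q,\qquad\text{that is,}\qquad
\sum_{q_k>0}q_kz^{-q}(v_q-Z_qu_q)=0 .
\]
The term with index $q$ has degree at least $2|q|$, so only $|q|\leq\varsigma+1$ contributes. Inserting Equation~\eqref{eq:lin} and the hypothesis of the lemma, we find, through degree $2\varsigma+2$,
\begin{equation}\label{eq:solv}
\frac{\ii E}{\Omega_k}I_k\Phi_k=-\sum_{\substack{N'\leq|q|\leq\varsigma+1\\q_k>0}}q_k(\cZ_q-Z_q)z^{-q}u_q .
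\end{equation}
If $\varsigma<N'-1$, the sum is empty. Then no $\Phi_k$ has a term of degree $\varsigma$, contrary to the definition of $\varsigma$. So $\varsigma=N'-1$.

For $|q|=N'$, Equation~\eqref{eq:low} with $l=N'$ shows that the leading term of $u_q$ is $\frac{1-Z_q}{1-\cZ_q}z^q$. By Equation~\eqref{eq:solv}, the part of $I_k\Phi_k$ of degree $N'$ in $I$ is
\[
\frac{\ii\Omega_k}E\sum_{|q|=N',\ q_k>0}q_k\kappa_q\prod_lI_l^{|q_l|}.
\]
Take twice the real part. Since $q_k\im\kappa_q$ is unchanged by $q\mapsto-q$, the result is Equation~\eqref{eq:coef}. \hfill$\blacksquare$

\end{document}
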